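# Limits of Parallel Simulation for Parametrized Finite-Horizon MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A parametrized actor for a finite-horizon Markov decision process (FH-MDP) is commonly trained backwards in the horizon $T$, which takes about $T^2/2$ successive simulated transitions. We determine how far any algorithm can shorten this with $N$ simulator calls per round. Actions are scalar, the model is Lipschitz in the action, and the goal is a policy that no single stage can improve by more than a small constant. With $A$ underlying actions and fixed problem constants, the worst-case number of rounds is $(1+o(1))T^2/(2\log_A N)$, provided $\log\log T\ll\log N\ll T$ and the number of states $|S|$ is much larger than $NT$. The lower bound needs only one feature and, for $A=2$, holds for first-order stationarity. For $(\log T)^{O(1)}\le N\le\min\{|S|,2^{T/8}\}$ and $|S|\ge32T$, the answer is $\min\{T^2,|S|T/N\}$ up to logarithmic factors. If all transition probabilities are $O(1/|S|)$, the threshold moves to $N\approx\sqrt{|S|}$, up to factors polynomial in $T$. Below it, a nearly quadratic lower bound holds for finding any near-optimal policy, even when the actor class is closed under policy improvement. Above it, two rounds suffice for the stagewise goal, and for near-optimality under closure.**

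**Keywords**

Finite horizon Markov decision processes, parametrized policies, parallel simulation, lower bounds.

## I. Introduction

When the state space of an FH-MDP is too large for a look-up table, each stage is given a low-dimensional policy that is tuned by simulation. Abdulla and Bhatnagar [1] proposed two such schemes. Their Algorithm 1 starts trajectories from uniformly drawn states at every stage and runs them to the horizon, at a cost of about $0.5T^2$ transitions per sweep. Their Algorithm 2 replaces the trajectories by two tables of size $|S|$. They observe that its backward order obstructs parallel execution, in contrast to look-up table methods. We ask whether this obstruction belongs to their algorithms or to the problem itself.

The same order of computation appears in policy search by dynamic programming [2] and in dynamic policy gradient [3]. The comparison of backward and simultaneous training in [3] is between upper bounds. The lower bounds of [4], [5] count samples, in settings where the policy class is not closed under improvement. In our setting polynomially many samples suffice, and the issue is how many of them must be drawn one after another.

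The closest results concern batched learning. Roughly $T$ batches of episodes, up to a logarithmic factor, are shown to be necessary in [6], [7]. There every episode starts at the first stage and the difficulty is to reach the later ones. The simulator of [1] can be started anywhere, which removes that difficulty. With free choice of queries, [8] proves that $\Omega(\log\log d)$ batches are needed for $d$-dimensional linear value functions. The P-hardness results of [9] concern computation on a known model. We know of no earlier lower bound on simulator rounds that is superlinear in $T$ for every polynomial $N$, on a problem solvable with polynomially many samples.

We prove such bounds, together with matching algorithms. On large state spaces, a speed-up by a factor $h$ costs a number of processors exponential in $h$. A comparable price is known for boosting [10].

### A. Outline of article and Notation

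Sections II and III give the two lower bounds. Sections IV and V give the algorithms, and Section VI compares the bounds. Section VII lists what remains open.

The stages are $0,\dots,T-1$, the state set $S$ is finite, and actions lie in $[0,1]$. Costs are $c_l(i,a)\ge0$ and transition probabilities are $p_l(i,a,j)$. Throughout we impose:

*Assumption 1:* The total cost of every trajectory is at most 1. For a known $\Lambda\ge2$,
$$|c_l(i,a)-c_l(i,a')|+\|p_l(i,a,\cdot)-p_l(i,a',\cdot)\|_1\le\Lambda|a-a'|.$$

As in [1], stage $l$ has a known feature matrix $\Phi_l$ with at most $K$ columns. Its policy $\theta_l$ belongs to $\Theta_l=\mathrm{span}(\Phi_l)\cap[0,1]^S$. Let $V_l(\theta,i)$ be the cost-to-go, and $Q_l(\theta,i,a)$ the cost-to-go when the first action is $a$. Writing $\mu(f)=|S|^{-1}\sum_if(i)$, put
$$J_l(\theta)=\mu(V_l(\theta,\cdot)),\qquad \mathrm{gap}_l(\theta)=J_l(\theta)-\min_{\theta'\in\Theta_l}J_l(\theta',\theta_{l+1},\dots,\theta_{T-1}).$$
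We call $\theta$ *$\epsilon$-stagewise optimal* if every gap is at most $\epsilon$. If $J_l$ is affine in $\theta_l$, then $\mathrm{gap}_l=\max_{\theta'}\langle\nabla_lJ_l,\theta_l-\theta'\rangle$. This is the residual in the first-order condition for a constrained optimum, which is the target in [1].

A *call* $(l,i,a)$ returns $c_l(i,a)$ and an independent draw from $p_l(i,a,\cdot)$. A *round* consists of at most $N$ calls, chosen using the answers of earlier rounds. Any state may be named in a call. Randomization, memory and computation are unrestricted.

Three further properties are assumed only where stated.

- An *$A$-action* MDP has known pure actions $a^0,\dots,a^{A-1}$. Playing $a$ has the expected cost and transition law of a known mixture of them, which may depend on $(l,i)$. The convex hull of two actions is an example.
- An MDP is *$C$-diffuse* if $p_l(i,a,j)\le C/|S|$ always.
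- The actor class is *closed* if, for all $\theta$ and $l$, some member of $\Theta_l$ minimizes $Q_l(\theta,i,\cdot)$ at every $i$.

For a $C$-diffuse MDP with a closed class, the argument of [2] gives
$$J_0(\theta)-J^*\le C\sum_l\mathrm{gap}_l(\theta),\tag{1}$$
where $J^*$ is the least cost of any policy from a uniform start. Indeed, the left side equals $\sum_lE[V_l(\theta,X_l)-Q_l(\theta,X_l,a_l)]$ along an optimal trajectory. Each $X_l$ has law at most $C\mu$, and closure gives $\mathrm{gap}_l=\mu(V_l-\min_aQ_l)$.

## II. FH-MDP Lower Bound 1: Stagewise Optimality

We first record the scope of the bound, including one limitation.

- There is a single constant feature, so each $\theta_l$ is a number. The model is infinitely differentiable in the action.
- For $A=2$, each $J_l$ is affine in $\theta_l$. Non-convexity within a stage is therefore not the cause.
- Noise is not the cause either. The proof is unchanged if a call returns the exact transition probabilities of state $i$ for all actions.
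- The number of states is only linear in $N$.
- The bound concerns the parametrized, stagewise target. Arbitrary near-optimal policies are treated in Section III.

The idea is to fold one long computation into a short horizon. The correct actions on $h$ consecutive stages spell a word. A trajectory started in the preceding $h$ stages reads this word and applies one unknown permutation to it at every remaining stage. The result is the correct word for those preceding stages. In all, about $T^2/(2h)$ permutations are composed.

We need a form of the familiar fact that hash chains are sequential (cf. [11]) that remains useful when much of each table can be read.

*Lemma 1:* Let $g_1,\dots,g_n$ be independent uniform permutations of a set of size $W\ge8$. Let $x_0$ be known and $x_t=g_t(x_{t-1})$. If an algorithm outputs $x_n$ with probability at least $1/2$ after $D$ rounds of $N$ evaluations, then $D\ge n/(1+16N/W)$.

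*Proof* Assume $D<n$. After each round, disclose in full every permutation of which more than $W/2$ entries have been evaluated. At most $2ND/W$ permutations are ever disclosed. Given the history, the permutations are independent and uniform among their consistent completions.

Call link $t$ *known* if the entry $g_t(x_{t-1})$ has been evaluated or disclosed. If some link is unknown, the history determines the first such link $f$ and the point $x_{f-1}$. Then $x_f$ is uniform on at least $W/2$ points. The later maps are bijections independent of $x_f$, so
$$P(x_t=x\mid\text{history})\le2/W\qquad\text{for all }x\text{ and }t\ge f.\tag{2}$$

A round may evaluate link $f$. By (2), each of its evaluations hits a later link with probability at most $2/W$. Including disclosures, the final number of known links is thus at most $D+Y$, where $Y\ge0$ and $EY\le4ND/W$.

By Markov's inequality, all links are known with probability at most $4ND/(W(n-D))$. Otherwise, by (2), the output is correct with probability at most $1/4$. Hence $4ND/(W(n-D))\ge1/4$, which is the claim. □

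We next embed $A$ pure actions in $[0,1]$. Fix a smooth nondecreasing $\zeta$ with $\zeta(x)=0$ for $x\le1/4$, $\zeta(x)+\zeta(1-x)=1$ and $\zeta'\le3$. Put $a^u=u/(A-1)$. For $A=2$ let $\tau_1(a)=1-\tau_0(a)=a$. For $A>2$ and $a\in[a^u,a^{u+1}]$ let
$$\tau_{u+1}(a)=1-\tau_u(a)=\zeta((A-1)a-u),$$
the other weights being zero. Put $\sigma_u=\zeta(\tau_u)$. Both $\tau$ and $\sigma$ are smooth probability vectors that are $18A$-Lipschitz in the 1-norm. Moreover,
$$\tau_u(a)\ge3/4\quad\Longrightarrow\quad\sigma_u(a)=1.\tag{3}$$

*Theorem 1:* Let $A\ge2$, $W=A^h\ge8$ and $|S|\ge2TAW$. There is a family of $A$-action MDPs, with $\Lambda=18A$ and one constant feature, for which the following holds. Any algorithm that finds a $\frac18$-stagewise optimal policy with probability at least $1/2$ on every member needs
$$D\ \ge\ \frac{(T-1-2h)_+^2}{2h\,(1+16N/W)}$$
rounds. For $A=2$, every $J_l$ is affine in $\theta_l$.

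*Proof* Assume $T-1>2h$, and write $k(l)=\lfloor l/h\rfloor$. The states include the *carriers*
$$(l,u,x)\in\{0,\dots,T-1\}\times\mathbb Z_A\times\mathbb Z_A^h,$$
where the digits of $x$ are indexed from 0. All other states are *roots*, and they form a fraction $\rho\ge1/2$ of $S$. For $k\ge0$ and $(k+2)h\le t\le T-2$, draw an independent uniform permutation $g_{k,t}$ of $\mathbb Z_A^h$.

At a stage $t\le T-2$ there is no cost. Under action $a$, a root moves to $(t,u,0)$ with probability $\tau_u(a)$. A carrier $(l,u,x)$ keeps $l$ and $u$, and its word changes as follows:

- if $k(t)\le k(l)$, it is unchanged;
- if $k(t)=k(l)+1$, then with probability $\sigma_v(a)$ the value $v$ is added to digit $t\bmod h$;
- if $k(t)\ge k(l)+2$, it becomes $g_{k(l),t}(x)$.

At stage $T-1$ every state stays put. A carrier $(l,u,x)$ pays 1 if $u$ differs from digit $l\bmod h$ of $x$. All other costs are zero.

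Each pure action permutes the carriers, and we may regard all carriers as using the mixture $\sigma(a)$. The sum of $Q_t(\theta,i,a)$ over carriers is therefore independent of $a$. Consequently
$$J_t(\theta)=\rho\,Q_t(\theta,\text{root},\theta_t)+(\text{a term independent of }\theta_t),\tag{4}$$
which is affine in $\theta_t$ when $A=2$.

Let $B=\lfloor(T-1)/h\rfloor$. Define words by $w_B=0$ and
$$w_k=g_{k,T-2}\circ\dots\circ g_{k,(k+2)h}(w_{k+1}),$$
an empty composition being the identity. Let $b_l$ be digit $l\bmod h$ of $w_{k(l)}$.

We claim that a $\frac18$-stagewise optimal policy has $\tau_{b_l}(\theta_l)\ge3/4$ for all $l\le T-2$. Suppose this holds at the stages after $l$. By (3), a carrier $(l,u,0)$ entering stage $l+1$ reads exactly the digits $b_t$ of the next block, if there is one. It therefore reaches the last stage with word $w_{k(l)}$. Thus $Q_l(\theta,\text{root},a)=1-\tau_{b_l}(a)$, and (4) gives
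$$\mathrm{gap}_l(\theta)=\rho\,(1-\tau_{b_l}(\theta_l)).$$
Since $\rho\ge1/2$, the claim follows by backward induction.

The output therefore determines $w_0$. This word is the image of 0 under a composition of
$$n=\sum_{j\ge2}(T-1-jh)_+\ \ge\ \frac{(T-1-2h)^2}{2h}$$
independent uniform permutations. Every call can be answered with at most one evaluation of a permutation. Lemma 1 completes the proof. □

## III. FH-MDP Lower Bound 2: Diffuse Transitions

One might expect the obstruction to disappear in the favourable setting of (1), particularly if the algorithm may abandon the parametrization. It persists as long as $N$ is somewhat below $\sqrt{|S|}$.

The instance is a combination lock with hidden good and bad states, of the kind used for sample lower bounds in [4], [5]. Ours can be solved with polynomially many samples. The new element is a timing argument: a trajectory must use the most recently learned actions first, and must then run to the horizon before it reveals anything.

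*Theorem 2:* Let $A\ge2$, let $|S|\ge96N^2T^4$ be even, and put $h=\lceil\log_A(32NT^2)\rceil$. There is a family of 2-diffuse $A$-action MDPs, with $\Lambda=18A$ and a closed class given by one constant feature, for which the following holds. Suppose an algorithm outputs on every member, with probability at least $1/2$, a policy of cost at most $J^*+1/4$. Then it needs
$$D\ \ge\ \frac{(T-2h)_+^2}{2h}-T$$
rounds. The output may be any randomized, history-dependent policy.

*Proof* Independently at each stage, colour a uniformly random half of the states good and the rest bad. Draw $b_0,\dots,b_{T-2}$ independently and uniformly from $\mathbb Z_A$.

At a stage $l\le T-2$, action $a$ selects pure action $u$ with probability $\tau_u(a)$. If the state is good and $u=b_l$, the next state is a uniform good state. Otherwise it is a uniform bad state. The only cost is 1, paid by bad states at stage $T-1$, where the transition is uniform.

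This MDP is 2-diffuse. Bad states have cost-to-go 1 under every policy, so the constant action $a^{b_l}$ is greedy for every continuation. Hence the class is closed, and $J^*=1/2$.

Suppose $D+T<(T-2h)_+^2/(2h)$. Append $T$ rounds that simulate one episode of the output policy from a uniform start. This episode has cost zero with probability at least $1/8$. The extended algorithm makes at most $M=NT^2$ calls. We show that the probability is in fact at most $1/16$.

*Step 1: removing coincidences.* Sample the colours only when they are needed. In each round, first colour the newly named states and then generate the successors. At most $M$ states are ever seen at any one stage.

A newly named state is good with conditional probability within $M/|S|$ of $1/2$. A successor is a previously seen state with probability at most $2M/|S|$, and is otherwise uniform among the unseen states. The process can thus be coupled to an *ideal game*, in which newly named states are coloured by fair coins and every successor is a uniform unseen state. The coupling fails with probability at most $3M^2/|S|\le1/32$.

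In the ideal game every seen state has a unique *lineage* of calls, made in strictly increasing rounds and starting from a state first named by the algorithm. It is good exactly when that first state is good and every pure action in the lineage agrees with $b$. State names carry no information about $b$. Only calls at stage $T-1$, which we term *tests*, have answers that depend on $b$.

*Step 2: deadlines.* For $1\le k\le B=\lfloor(T-1)/h\rfloor$, let block $k$ consist of the stages
$$T-1-kh,\ \dots,\ T-2-(k-1)h.$$
A test has *rank* $\lfloor r/h\rfloor$ if the lineage of its state has $r$ calls. Put $d_k=hk(k-1)/2$. In the *censored game*, a test of rank $k$ made before round $d_k$ is answered with cost 1. Everything else is as in the ideal game.

An uncensored test made before round $d_{k-1}$ has rank at most $k-2$, so its lineage does not meet block $k$. The entire censored game before round $d_{k-1}$, including the pure actions drawn, is therefore independent of the entries of $b$ in block $k$.

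Call the run *lucky* if, for some $k$, a lineage crosses block $k$ with all $h$ pure actions correct and does so before round $d_{k-1}$. Each call at the last stage of a block completes at most one crossing. By the independence just shown, a crossing completed before round $d_{k-1}$ is correct with probability $A^{-h}$. Thus the censored run is lucky with probability at most $MA^{-h}\le1/32$.

Now consider a test of rank $k$ made in a round $d<d_k$. Its lineage crossed block $k$ by round $d-(k-1)h-1<d_{k-1}$. Unless the run is lucky, one of those actions was wrong, and the censored answer is the true one. Outside the lucky event, the censored and ideal games therefore coincide.

The appended episode ends in a test of rank $B$ in round $D+T$. Since $Bh\ge T-h$, we have $d_B\ge(T-2h)^2/(2h)>D+T$, so this test is censored. Its true cost is therefore zero with probability at most $1/32+1/32$, a contradiction. □

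## IV. Matching Algorithms: Blocks and Tables

All our algorithms share one actor step. For $0<\epsilon<1$ put
$$\eta=\epsilon/10,\qquad H=K\ln(3\Lambda/\eta)+\ln(20T),\qquad m_0=\lceil2H/\eta^2\rceil.$$
The set $\Theta_l$ lies in the sup-norm unit ball of a space of dimension at most $K$. It therefore has an $(\eta/\Lambda)$-net $\mathcal N_l\subset\Theta_l$ of size at most $(3\Lambda/\eta)^K$.

*Lemma 2:* Fix the policies after stage $l$.

(a) The mean of at least $2R^2H/\eta^2$ i.i.d. random functions $\mathcal N_l\to[-R,R]$ is uniformly within $\eta$ of its expectation, except with probability $1/(10T)$.

(b) If $\theta_l$ minimizes over $\mathcal N_l$ a function uniformly within $\eta'$ of $J_l$, then $\mathrm{gap}_l\le\eta+2\eta'$.

*Proof* Part (a) is Hoeffding's inequality with a union bound. Part (b) holds because $J_l$ is $\Lambda$-Lipschitz in $\theta_l$ for the sup norm. □

The first algorithm handles $h$ stages together by branching over their undecided actions. It uses the trajectory trees of [12]. For an $A$-action MDP it is as follows.

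```
• split the stages into blocks starting at 0, h, 2h, ...
• for each block, from the last to the first, do: {
    Critic: in parallel, for each stage l of the block, grow m0 trees:
      – draw the root uniformly from S;
      – inside the block, expand each node with all A pure actions;
      – after the block, continue each leaf with the policy already fixed.
    Actor: for each l in the block, in decreasing order, do:
      – evaluate the trees rooted at l, weighting branches by the
        mixture probabilities of the policy being evaluated;
      – choose θ_l in the net to minimize their mean value.
  }
```

For general Lipschitz actions, a uniform grid would need a mesh that shrinks with $h$. We avoid the resulting loss by using Smolyak's sparse combination of grids [13].

*Theorem 3:* An $\epsilon$-stagewise optimal policy can be found with probability at least $2/3$ in at most $T^2/(2h)+T$ rounds, provided that either

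(a) the MDP is $A$-action and $N\ge hm_0A^h$; or

(b) $N\ge48H\eta^{-10}(4\Lambda)^{11h}$.

*Proof* The block starting at $kh$ takes $T-kh$ rounds, and $\sum_{k\ge0}(T-kh)_+\le T+T^2/(2h)$.

(a) A round uses at most $hm_0A^h$ calls. The value of a tree lies in $[0,1]$ and is unbiased for $J_l$. Given the policy after the block, the trees rooted at $l$ are independent of the choices made at later stages of the block. Lemma 2 gives gaps of at most $3\eta$ with probability at least $9/10$.

(b) Let $q_j$ round an action down to the grid $\{0,2^{-j},\dots,1-2^{-j}\}$. For a given policy, let $c_t^j$ and $P_t^j$ be the cost vector and transition matrix of $q_j\circ\theta_t$. On pairs $(V,s)\in\mathbb R^S\times\mathbb R$ with the maximum norm, define linear maps
$$L_t^j(V,s)=(sc_t^j+P_t^jV,\ s),\qquad \Delta_t^0=L_t^0,\qquad \Delta_t^j=L_t^j-L_t^{j-1}.$$
Assumption 1 and $\Lambda\ge2$ give $\|\Delta_t^j\|\le\Lambda2^{-j}$ for all $j\ge0$.

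If the block ends at stage $e$, then
$$J_l=\sum_{\mathbf j=(j_l,\dots,j_e)}\mu\big(\Delta_l^{j_l}\cdots\Delta_e^{j_e}(V_{e+1},1)\big),$$
where $\mu$ acts on the first component and the series converges absolutely. Put $\nu=\lceil2h\log_2(4\Lambda)+2\log_2(1/\eta)\rceil$ and $|\mathbf j|=\sum_tj_t$. The terms with $|\mathbf j|>\nu$ contribute at most
$$\Lambda^h\,2^{-\nu/2}\Big(\sum_{j\ge0}2^{-j/2}\Big)^h\le(4\Lambda)^h2^{-\nu/2}\le\eta.$$

There are at most $2^{\nu+h}$ remaining terms. Expanding their differences gives a signed sum of at most $R=2^{\nu+2h}$ costs of rounded policies. Each has rounding levels with $|\mathbf j|\le\nu$, and the signs and levels do not depend on the policy.

Each such cost is estimated without bias by a tree that expands all $2^{j_t}$ grid actions at stage $t$, and so has at most $2^\nu$ leaves. The signed sum of these tree values lies in $[-R,R]$ and has bias at most $\eta$. Use $\lceil2R^2H/\eta^2\rceil$ independent copies of it at each stage. Lemma 2 gives gaps of at most $5\eta$ with probability at least $9/10$. The number of calls in a round is at most
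$$3hH\eta^{-2}R^32^\nu\le48H\eta^{-10}(4\Lambda)^{11h}.\qquad\square$$

The second algorithm keeps tables, as Algorithm 2 of [1] does. If each table were built from the next one, errors could accumulate over $T$ stages. We rebuild them instead on the binary-counter schedule of [14].

*Theorem 4:* Let $T\ge2$ and $N\ge m_0\lceil\Lambda/\eta\rceil$. An $\epsilon$-stagewise optimal policy can be found with probability at least $2/3$ in
$$2T+O\big(|S|T\epsilon^{-2}\log^4(|S|T)/N\big)$$
rounds.

*Proof* Put $L=1+\log_2T$, $m=\lceil L^2\ln(20|S|T)/(2\eta^2)\rceil$ and $\hat V_T=0$. For $l=T-1,\dots,0$, perform two steps.

*Actor.* In one round, draw $m_0$ uniform states and call each with $\lceil\Lambda/\eta\rceil$ grid actions, chosen so that every action is within $\eta/\Lambda$ of one of them. Score a call with cost $c$ and successor $j$ by $\min\{1,c+\hat V_{l+1}(j)\}$. Choose $\theta_l\in\mathcal N_l$ to minimize the mean score of its rounded actions.

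*Critic.* Let $s$ be the largest power of two dividing $T-l$. Make $m$ fresh calls $(t,i,\theta_t(i))$ for every $i\in S$ and $l\le t<l+s$. These calls do not depend on one another, so they take $\lceil|S|ms/N\rceil$ rounds. For each $r\le m$, the $r$-th answers define a trajectory from every state at stage $l$ to stage $l+s$. Let $\hat V_l(i)$ be the mean, over the $m$ trajectories from $i$, of
$$\min\{1,\ \text{cost}+\hat V_{l+s}(\text{endpoint})\}.$$

The samples are drawn after the relevant policies and $\hat V_{l+s}$ are fixed. By Hoeffding's inequality, with probability at least $9/10$ every $l$ satisfies
$$\|\hat V_l-V_l\|_\infty\le\|\hat V_{l+s}-V_{l+s}\|_\infty+\eta/L.$$
Each step of this recursion removes one nonzero binary digit of $T-l$. All table errors are therefore at most $\eta$. The actor's objective then has table, rounding and sampling errors of at most $\eta$ each. Lemma 2 gives gaps of at most $7\eta$, with total failure probability at most $1/5$.

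Finally, the lengths $s$ sum to at most $TL$. The number of rounds is at most $2T+|S|mTL/N$. □

## V. Two-Round Algorithm: Diffuse Transitions

Theorem 2 requires $|S|$ to exceed $N^2$. We now show that this exponent cannot be lowered.

For a pair $z=(i,a)$ at stage $l$, put $\psi_z=|S|\,p_l(i,a,\cdot)$, and use the inner product $\langle f,g\rangle=\mu(fg)$. The expected value of a function $v$ at the next state is $\langle v,\psi_z\rangle$. In a $C$-diffuse MDP we have $\|\psi_z\|^2\le C$. Thus the unknown transition laws are themselves bounded features for an exact linear critic.

Such a critic needs only inner products of features, as in kernel methods for MDPs [15]. Here the kernel is not supplied. We estimate it by counting coincidences between samples, as in distribution testing [16]. The regression step is an online form of the GLM-tron [17].

*Theorem 5:* For $C$-diffuse MDPs, an $\epsilon$-stagewise optimal policy can be found with probability at least $2/3$ in two rounds, with
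$$N=\sqrt{|S|}\cdot\mathrm{poly}(T,K,C,\Lambda,1/\epsilon).$$

*Proof* Let $\Gamma$ be a grid of $G=\lceil\Lambda T/\eta\rceil$ actions, with a rounding map $q$ of error at most $1/G$. Let $[x]$ denote clipping to $[0,1]$. The integers $m$ and $n$ are chosen at the end.

*Calls.* For each stage $l$, independently draw $m$ uniform *training pairs* $z_1,\dots,z_m\in S\times\Gamma$ and $m$ uniform *actor states*. In round one, obtain a successor $j_s$ of each $z_s$. In round two, make a fresh *batch* of $n$ calls from each of the following:

- every training pair;
- every actor state, with every grid action;
- every $j_s$, at stage $l+1$, with every grid action (if $l<T-1$).

We say that all these data *belong to* stage $l$. Data belonging to different stages are independent. There are at most $M=3TmG$ batches.

Take two distinct batches called at the same stage, from pairs $z,z'$ with successor laws $p,p'$. Count the coincidences among the $n^2$ pairs of successors and multiply by $|S|/n^2$. This is an unbiased estimate of $\langle\psi_z,\psi_{z'}\rangle$, with variance at most
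$$\frac{|S|^2}{n^4}\Big(n^2\sum_jp_jp'_j+n^3\sum_jp_jp_j'(p_j+p'_j)\Big)\le\frac{C|S|}{n^2}+\frac{2C^2}{n}.$$
The largest error $\delta$ among all these estimates therefore satisfies
$$E\delta\le M\big(C|S|/n^2+2C^2/n\big)^{1/2}.\tag{5}$$

*Computation.* Work backwards from $\hat V_T=0$. Suppose that $v=\hat V_{l+1}:S\to[0,1]$ has been defined from the data belonging to later stages. Suppose also that the batches of $j_s$ yield a number $y_s\in[0,1]$ within $\sqrt m\,\delta$ of $v(j_s)$.

Put $\gamma=(Cm)^{-1/2}$ and $w_0=0$. For $s=1,\dots,m$ let
$$\xi_s=[\hat\alpha_s]-y_s,\qquad w_s=w_{s-1}-\gamma\xi_s\psi_{z_s}.$$
Here $\hat\alpha_s$ is $\alpha_s=\langle w_{s-1},\psi_{z_s}\rangle$ computed with the estimated inner products. Only the coefficients $\xi_s$ are stored. Define
$$f_l(z)=\frac1m\sum_{s=1}^m[\langle w_{s-1},\psi_z\rangle],\qquad \hat Q_l(i,a)=\big[c_l(i,q(a))+f_l(i,q(a))\big].$$

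Since $|\xi_s|\le1$, we have $|\hat\alpha_s-\alpha_s|\le\gamma m\delta\le\sqrt m\,\delta$. For the same reason, $\hat Q_l$ can be evaluated to within $\sqrt m\,\delta$ at the actor states of stage $l$ and at the successors belonging to stage $l-1$.

Choose $\theta_l\in\mathcal N_l$ to minimize the evaluated mean of $\hat Q_l(i,\theta_l(i))$ over the actor states. Set $\hat V_l(i)=\hat Q_l(i,\theta_l(i))$. This restores the two suppositions for stage $l-1$.

*Regression error.* Put $\beta_s=\langle v,\psi_{z_s}\rangle\in[0,1]$. Then
$$\|w_s-v\|^2\le\|w_{s-1}-v\|^2-2\gamma\xi_s(\alpha_s-\beta_s)+\gamma^2C.\tag{6}$$
The number $\xi_s$ is within $2\sqrt m\,\delta$ of $[\alpha_s]-v(j_s)$, and $|\alpha_s-\beta_s|\le2\sqrt{Cm}$. The pair $(z_s,j_s)$ is independent of $(w_{s-1},v)$, and $v(j_s)$ has conditional mean $\beta_s$. Since $([\alpha]-\beta)(\alpha-\beta)\ge([\alpha]-\beta)^2$ for $\beta\in[0,1]$,
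$$E\,\xi_s(\alpha_s-\beta_s)\ge E([\alpha_s]-\beta_s)^2-4m\sqrt C\,E\delta.$$
Sum (6) over $s$, use $\|v\|\le1$, and apply Jensen's inequality. For an independent uniform pair $z$ this gives
$$E\big(f_l(z)-\langle v,\psi_z\rangle\big)^2\le\sqrt{C/m}+4m\sqrt C\,E\delta=:\varrho^2.$$
Hence $e_l(i)=\max_{a\in\Gamma}|f_l(i,a)-\langle v,\psi_{(i,a)}\rangle|$ satisfies $E\mu(e_l)\le\sqrt G\,\varrho$.

*Propagation.* For the policy $\theta$ that is output,
$$|\hat Q_l(i,a)-Q_l(\theta,i,a)|\le\frac\Lambda G+e_l(i)+\sum_jp_l(i,q(a),j)\,|\hat V_{l+1}(j)-V_{l+1}(\theta,j)|.$$
Unroll this inequality along the rounded policy. The state at every later stage has law at most $C\mu$, so
$$\mu\big(\max_a|\hat Q_l-Q_l|\big)\le\eta+C\sum_t\mu(e_t).\tag{7}$$

Choose $m\ge m_0$ so that $CT\sqrt{2G}\,(C/m)^{1/4}\le\eta/10$. By (5), choose $n$ so that
$$E\delta\le\min\{1/(4m^{3/2}),\ \eta/(10\sqrt m)\}.$$
Both $m$ and $n/\sqrt{|S|}$ can be taken polynomial in the stated parameters, and then $\varrho^2\le2\sqrt{C/m}$.

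By Markov's inequality, with probability at least $8/10$ we have both $C\sum_t\mu(e_t)\le\eta$ and $\sqrt m\,\delta\le\eta$. The actor states of stage $l$ are independent of $\hat Q_l$, so Lemma 2(a) applies at all stages with probability at least $9/10$. By (7), every actor objective is then within $4\eta$ of $J_l$. All gaps are thus at most $9\eta$ with probability at least $7/10$. Each round uses at most $Mn$ calls. □

## VI. Comparison of the Bounds

Let $D^*$ be the least number of rounds in which some algorithm succeeds, with probability at least $2/3$, on every MDP of the class considered.

*Corollary 1:* Let the goal be $\epsilon$-stagewise optimality, with $\epsilon\le1/8$ and $K$ fixed. Below, $c$ is a sufficiently large constant depending only on the fixed quantities.

(a) Consider $A$-action MDPs with $A\ge2$ and $\Lambda\ge18A$ fixed. Let $T\to\infty$ with $\log N/\log\log T\to\infty$, $\log N=o(T)$ and $|S|/(NT)\to\infty$. Then
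$$D^*=(1+o(1))\,\frac{T^2}{2\log_AN}.$$

(b) Consider all MDPs satisfying Assumption 1, with $\Lambda\ge36$ and $T\ge24$. If $(\Lambda\log T)^c\le N\le2^{T/8}$ and $|S|\ge\Lambda^2NT$, then
$$D^*=\Theta\big(T^2\log\Lambda/\log N\big).$$

(c) Consider the same class with $\Lambda\ge36$ fixed and $T\ge24$. If $|S|\ge32T$ and $(\log T)^c\le N\le\min\{|S|,2^{T/8}\}$, then $D^*$ is within a factor $\mathrm{polylog}(|S|T)$ of
$$\min\{T^2,\ |S|T/N\}.$$

*Proof* (a) In Theorem 1, let $W/N\to\infty$ slowly enough that $2TAW\le|S|$ and $h\sim\log_AN$. Since $m_0=O(\log T)$, Theorem 3(a) also permits $h\sim\log_AN$.

(b) Use Theorem 1 with $A=\lfloor\Lambda/18\rfloor$ and $h=\lceil\log_AN\rceil$. Then $N\le W<AN$ and $T-1-2h\ge T/2$. Theorem 3(b) permits a block length of the same order.

(c) Use Theorem 1 with $A=2$, taking for $W$ the largest power of two not exceeding $\min\{N,|S|/(4T)\}$. This gives $D^*=\Omega(T^2W/(N\log N))$. Theorem 3(b) with $h=1$ and Theorem 4 give the upper bounds. □

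*Corollary 2:* Consider $C$-diffuse $A$-action MDPs with a closed class, where $C\ge2$, $A\ge2$, $\Lambda\ge18A$ and $K$ are fixed. Let the goal be any policy of cost at most $J^*+1/4$.

(a) Let $T\to\infty$ with $\log N/\log T\to\infty$ and $\log N=o(T)$. If $|S|$ is even and $N\le\sqrt{|S|}/(10T^2)$, then $D^*=(1+o(1))T^2/(2\log_AN)$.

(b) If $T\ge2$ and $N\ge\sqrt{|S|}\,T^c$ for a sufficiently large constant $c$, then $D^*\le2$.

*Proof* The lower bound is Theorem 2. For the upper bounds, apply (1) with $\epsilon=1/(4CT)$ to Theorems 3(a) and 5. □

## VII. Conclusions

The obstruction to parallel execution noticed in [1] is a property of the problem. On large state spaces, polynomially many processors can shorten the $0.5T^2$ successive transitions of a backward sweep by only a logarithmic factor. Updating all stages together does not evade this. If each iteration takes $T$ rounds, then in the regime of Corollary 1(a) at least $(1-o(1))T/(2\log_AN)$ iterations are needed in the worst case.

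In general, substantially faster training requires a total number of calls comparable, up to logarithms, to the $|S|T$ entries of the table that parametrization was meant to avoid. For diffuse transitions, $\sqrt{|S|}$ calls times a polynomial factor suffice.

We have counted simulator rounds only, and our actor step searches a net of size exponential in $K$. The logarithmic factors in Corollary 1(c) and the polynomial window around $\sqrt{|S|}$ in Corollary 2 remain open. The stopping-time problem of [1] is not treated here.

## References

[1] M. S. Abdulla and S. Bhatnagar, "Parametrized actor-critic algorithms for finite-horizon MDPs," in *Proceedings of the American Control Conference*, 2007.

[2] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider, "Policy search by dynamic programming," in *Advances in Neural Information Processing Systems*, 2003.

[3] S. Klein, S. Weissmann, and L. Döring, "Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods," arXiv:2310.02671, 2023.

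[4] A. Krishnamurthy, G. Li, and A. Sekhari, "The role of environment access in agnostic reinforcement learning," arXiv:2504.05405, 2025.

[5] G. Li, "The sample complexity of policy learning with mu-resets," arXiv:2608.07772, 2026.

[6] J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu, "Towards deployment-efficient reinforcement learning: Lower bound and optimality," in *International Conference on Learning Representations*, 2022.

[7] Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, "Near-optimal regret bounds for multi-batch reinforcement learning," in *Advances in Neural Information Processing Systems*, 2022.

[8] E. Johnson, C. Pike-Burke, and P. Rebeschini, "Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity," arXiv:2310.01616, 2023.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, no. 3, pp. 441–450, 1987.

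[10] A. Karbasi and K. G. Larsen, "The impossibility of parallelizing boosting," in *Algorithmic Learning Theory*, 2024.

[11] B. Cohen and K. Pietrzak, "Simple proofs of sequential work," in *EUROCRYPT*, 2018.

[12] M. Kearns, Y. Mansour, and A. Y. Ng, "Approximate planning in large POMDPs via reusable trajectories," in *Advances in Neural Information Processing Systems*, 1999.

[13] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Mathematics Doklady*, vol. 4, pp. 240–243, 1963.

[14] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *Journal of Algorithms*, vol. 1, no. 4, pp. 301–358, 1980.

[15] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, and A. Gretton, "Modelling transition dynamics in MDPs with RKHS embeddings," in *International Conference on Machine Learning*, 2012.

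[16] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White, "Testing that distributions are close," in *IEEE Symposium on Foundations of Computer Science*, 2000.

[17] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *Advances in Neural Information Processing Systems*, 2011.
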